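\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage{a4wide}

\newcommand{\restr}{\mathord{\upharpoonright}}
\newcommand{\loss}{\operatorname{loss}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\begin{document}

\begin{frontmatter}
\title{Losses in the IMP game: Learning $\Pi^0_1$ costs $\log\log n$ mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Iterated Matching Pennies (IMP) game, a recursively enumerable pursuer
predicts a sequence of bits and is told only which rounds it lost. Brand and
Dowe showed that mixed strategies can learn $\Pi^0_1$ in this game. We determine
how many rounds must be lost in doing so, up to an additive constant that may
depend on the pursuer and the language.
(1) Against the set of non-halting programs of a Kolmogorov numbering, every
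pursuer loses at least $\log_2\log_2 n-O(1)$ of the first $n$ rounds. This holds
almost surely for probabilistic pursuers, and even if all past bits are revealed.
(2) There is a sequence of pursuers of which, against each $\Pi^0_1$ language,
all but at most one lose at most $\log_2\log_2 n+O(1)$ rounds. Mixing $k$ of them
fails with probability at most $1/k$, which is optimal for $k$ pure strategies.
(3) For languages decidable with $a\log_2 n+O(1)$ halting queries, where $a\ge0$
is rational, matching worst-case bounds hold with the outer logarithm taken to
base $(a+2)/(a+1)$.
\end{abstract}

\begin{keyword}
matching pennies \sep learnability \sep mistake bound \sep halting problem
\sep recursively enumerable \sep Kolmogorov complexity \sep bounded queries
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper asks how many mistakes must be made in learning an undecidable
language by example.

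The setting is the IMP game of Brand and Dowe \cite{BD}. In its
conventional-learning form, an evader reads out the characteristic sequence of a
fixed language, one bit per round, and a pursuer tries to match it. The pursuer
is a Turing machine whose input is the record of its past wins and losses. Its
bit is $1$ if it accepts, and $0$ if it rejects or runs forever. The record can
therefore tell the pursuer things that it could not have computed.

Brand and Dowe use this effect to prove that $\Pi^0_1$ is learnable: a suitable
mixture of pursuers loses a vanishing fraction of the rounds, with probability
arbitrarily close to $1$. Their analysis sets aside on the order of $\sqrt n$ of
the first $n$ rounds, and does not address how many losses are necessary. We
answer this question up to an additive constant.\footnote{Logarithms are to base
$2$ unless a base is shown. In bounds on losses, the $O(1)$ term may depend on
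the pursuer, on the language and on the outcomes of any coin tosses, but not on
$n$.}

Consider first what cannot be done. Let $\bar H$ be the set of indices of
machines that do not halt on the empty input, in a Kolmogorov numbering (one into
which every effective numbering translates with a linear increase in the index).

\begin{thm}\label{T:lower}
Every R.E.\ pursuer loses at least $\log\log n-O(1)$ of the first $n$ rounds
against $\bar H$. The same holds with probability $1$ for probabilistic pursuers.
Both statements remain true if the pursuer is also shown all of the evader's past
bits.
\end{thm}

Consider now what can be done. Every deterministic pursuer loses all rounds
against some co-R.E.\ language \cite[Section~5]{BD}, so one such pursuer is not
enough. Two are.

\begin{thm}\label{T:upper}
There are uniformly R.E.\ pursuers $P_1,P_2,\ldots$ such that, against each
language decidable with a bounded number of queries to the halting problem, all
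but at most one of them lose at most $\log\log n+O(1)$ of the first $n$ rounds.
A single probabilistic pursuer attains the same bound with probability $1$.
In particular, both statements apply to every language in $\Pi^0_1$.
\end{thm}

The double logarithm has a simple source. The position of a loss among $n$ rounds
can carry $\log n$ bits. Losses near rounds $n_1,\ldots,n_j$ can thus carry
$\log(n_1\cdots n_j)$ bits in all. The first $N$ bits of a co-R.E.\ language are
determined by about $\log N$ bits, and for $\bar H$ about that many are needed.
So the next loss can be postponed until
\[
n_{j+1}\approx n_1n_2\cdots n_j,
\]
and no longer. Under this recurrence, $\log n_j$ doubles at each step.

Both theorems are cases of a general criterion, which compares the product
$n_1\cdots n_j$ with the Kolmogorov complexity of the first $n_{j+1}$ bits of the
language. The criterion also gives the optimal loss for individual co-R.E.\
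languages whose complexity grows at a fixed rational multiple of $\log n$, and
for the classes defined by logarithmically many halting queries.

Section~\ref{S:setup} gives the definitions and discusses earlier work.
Sections~\ref{S:lower} and~\ref{S:upper} prove the two halves of the criterion.
Section~\ref{S:rates} solves the recurrence and derives the theorems above.

\section{Counting losses}\label{S:setup}

We number rounds from $0$ and identify a language with its characteristic
sequence $X=X(0)X(1)\cdots$, under a fixed computable enumeration of all words.
The first $n$ bits of $X$ are denoted $X\restr n$.

\begin{defi}
A \textbf{pursuer} is a set $P\subseteq\{0,1\}^*$. Its play against $X$ is given by
\[
\Delta_n=\delta_0\cdots\delta_{n-1},\qquad
O(n)=\begin{cases}1&\text{if }\Delta_n\in P\\0&\text{otherwise}\end{cases},\qquad
\delta_n=O(n)\oplus X(n).
\]
We call $\Delta_n$ the \textbf{history} and write
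$\loss(n)=\delta_0+\cdots+\delta_{n-1}$.

An \textbf{informed pursuer} is a set $P$ of pairs of strings. It plays in the
same way, except that $O(n)=1$ exactly when $(X\restr n,\Delta_n)\in P$.
\end{defi}

The first of these is the IMP game against a nonadaptive evader. The evader's
payoff in \cite{BD}, denoted $S_{\ne}$, is the average of the $\liminf$ and the
$\limsup$ of $\loss(n)/n$. An ordinary pursuer is a special case of an informed
one.

A \textbf{probabilistic pursuer} is one that is R.E.\ in a uniformly random oracle
$R\in\{0,1\}^{\mathbb N}$, by means of a fixed oracle machine. This includes
machines that toss fresh coins in each round, which is the model of \cite{BD} and
is all that our upper bound uses.

\begin{defi}
A \textbf{schedule} is a computable sequence of integers $n_1,n_2,\ldots$ with
$n_1\ge4$ and $n_{j+1}\ge2n_j$. We set $n_0=0$ and
\[
V_j=n_1n_2\cdots n_j.
\]
\textbf{Block} $j$ is the interval of rounds $[n_j,n_{j+1})$, and $j(n)$ is the
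index of the block containing $n$.
\end{defi}

Note that $n_j\ge2^{j+1}$ for $j\ge1$.

\begin{defi}
$X$ is \textbf{approximable from above} if it is the pointwise limit of a
uniformly computable, lexicographically non-increasing sequence
$X_0\ge X_1\ge\cdots$ of infinite bit sequences.
\end{defi}

Every co-R.E.\ language is approximable from above.

We write $C(x)$ for the plain Kolmogorov complexity of $x$, relative to a fixed
optimal decompressor, and use three standard facts \cite{LV}. The strings with
$C(x)\le k$ number fewer than $2^{k+1}$ and can be enumerated given $k$. A partial
computable map increases $C$ by at most a constant. If a set of at most $M$
strings can be enumerated given $j$, its members have complexity at most
$\log M+O(\log j)$.

The closest earlier work is \cite[Section~5]{BD}. We take from it the central idea
that a pursuer who knows the evader's bit can put a halting question and read the
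answer off the history. There, answers are gathered by a binary search on the
number of halting computations, a device familiar from bounded query complexity
\cite{BGGO}. We know of no earlier lower bound on the growth of the loss that
applies to mixed or probabilistic pursuers.

Other ingredients also have a history. Barzdin \cite{Barzdin} showed that the
initial segments of R.E.\ sets have logarithmic complexity and that this is
attained. Packing many finite enumerations into one real number is the idea behind
Chaitin's $\Omega$ \cite{Chaitin}. The precision to which $\Omega$ must be known in
order to compute an R.E.\ set was determined by Barmpalias, Fang and Lewis-Pye
\cite{BFL}; see also \cite{BarmpaliasDowney}. Deliberate mismatches were used as a
means of communication in repeated matching pennies by Gossner, Hern\'andez and
Neyman \cite{GHN}, in a setting with two cooperating players, no computability
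constraints and a constant fraction of losses. Algorithm~\ref{A:calibrate} uses
the halving argument of Barzdin and Freivalds \cite{BF}. Teams of learners, only
some of which need succeed, are standard in inductive inference \cite{PittSmith}.

\section{Unavoidable losses}\label{S:lower}

Throughout this section and the next, a schedule is fixed.

\begin{thm}\label{T:lowergen}
Let $X$ be approximable from above, and suppose that
\[
C(X\restr n_{j+1})\ge\log V_j+3j\qquad\text{for all large }j.
\]
Then for almost every oracle $R$, every informed pursuer that is R.E.\ in $R$
satisfies $\loss(n_j)\ge j-O(1)$ against $X$. In particular, so does every R.E.\
informed pursuer.
\end{thm}

The proof shows that a pursuer who does better must infinitely often produce a
history from a short list, and that such a history nearly determines $X$.

Call a string of length $n_{j+1}$ \textbf{$j$-light} if, for each
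$i\in\{0,\ldots,j\}$, it has at most $j-i$ ones at positions $n_i$ and later.

\begin{lemma}\label{L:light}
There are at most $2V_j$ strings that are $j$-light. If $j-\loss(n_j)$ is unbounded
above, then $\Delta_{n_{j+1}}$ is $j$-light for infinitely many $j$.
\end{lemma}

\begin{proof}
A $j$-light string has at most $j$ ones. For $1\le r\le j$, its $r$'th one from
the right is either absent or at a position below $n_{j-r+1}$. The number of such
strings is therefore at most
\[
\prod_{i=1}^j(n_i+1)\le V_j\exp\Bigl(\sum_{i\ge1}1/n_i\Bigr)\le e^{1/2}V_j<2V_j.
\]

Let $D_j=j-\loss(n_j)$. If $D_j$ is unbounded above, there are infinitely many $j$
with $D_{j+1}>D_i$ for all $i\le j$. For these,
\[
\loss(n_{j+1})-\loss(n_i)=j+1-i-(D_{j+1}-D_i)\le j-i
\]
for all $i\le j$, as required.
\end{proof}

The next lemma uses the fact that the two players move in opposite directions. As
computations proceed, the pursuer's outputs can only rise, while the approximation
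to $X$ can only fall.

\begin{lemma}\label{L:monotone}
Let $Q_0\subseteq Q_1\subseteq\cdots$ be informed pursuers, let
$X_0\ge X_1\ge\cdots$ lexicographically, and let $u$ be a string of length $n$ with
$r$ ones. As $s$ ranges over the stages at which the play of $Q_s$ against $X_s$
has $\Delta_n=u$, the string $X_s\restr n$ takes at most $2^r$ values.
\end{lemma}

\begin{proof}
Let $x\ne x'$ be two such values, taken at stages $s<s'$, and let $p$ be the first
position at which they differ. Then $x(p)=1$ and $x'(p)=0$. In round $p$ of both
plays the pursuer's input is $(x\restr p,u\restr p)$. If $u(p)=0$, both plays win
this round, so this input belongs to $Q_s$ and not to $Q_{s'}$. That is impossible.
Hence $u(p)=1$, and distinct values have distinct restrictions to the $r$ positions
where $u$ is $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lowergen}]
There are countably many oracle machines, so it suffices to treat one. Let $Q^R$ be
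the set of pairs that it accepts with oracle $R$, and $Q^R_s$ the set that it
accepts within $s$ steps. Let $(X_s)$ approximate $X$ from above, and let $\mu$ be
the uniform measure on oracles.

For $x$ of length $n_{j+1}$, let $U_j(x)$ be the set of $R$ for which there is a
stage $s$ such that $X_s\restr n_{j+1}=x$ and the play of $Q^R_s$ against $X_s$ has
a $j$-light history $\Delta_{n_{j+1}}$. For given $s$, this is a decidable
condition on a finite initial segment of $R$. Hence $\mu(U_j(x))$ is lower
semicomputable, uniformly in $j$ and $x$.

By Lemmas~\ref{L:light} and~\ref{L:monotone}, each $R$ lies in $U_j(x)$ for at most
$2V_j\cdot2^j$ strings $x$. Therefore
\[
\sum_x\mu(U_j(x))\le2^{j+1}V_j.
\]
It follows that at most $2^{2j+1}V_j$ strings $x$ satisfy $\mu(U_j(x))>2^{-j}$.
They can be enumerated given $j$, so each has complexity at most
$\log V_j+2j+O(\log j)$. For large $j$, the string $X\restr n_{j+1}$ is too complex
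to be among them, and so
\[
\mu\bigl(U_j(X\restr n_{j+1})\bigr)\le2^{-j}.
\]
By the Borel--Cantelli lemma, almost every $R$ lies in $U_j(X\restr n_{j+1})$ for
only finitely many $j$.

For fixed $R$ and $j$ and all large $s$, the first $n_{j+1}$ rounds of $Q^R_s$
against $X_s$ coincide with those of $Q^R$ against $X$. So if the latter play has a
$j$-light history, then $R\in U_j(X\restr n_{j+1})$. For almost every $R$ this
happens finitely often, and Lemma~\ref{L:light} shows that $j-\loss(n_j)$ is
bounded above.
\end{proof}

\section{Learning with few losses}\label{S:upper}

\begin{defi}
$X$ is \textbf{guessable} (for the given schedule) if there is an algorithm that,
on every large enough input $j$, prints at most $2^{-3j}V_j$ strings of length
$n_{j+1}$, the last of which is $X\restr n_{j+1}$. The algorithm need not halt.
\end{defi}

\begin{lemma}\label{L:guessable}
Each of the following implies that $X$ is guessable.
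\begin{enumerate}
\item $X$ is approximable from above, and $C(X\restr n_{j+1})\le\log V_j-4j$ for all
large $j$.
\item $X(m)$ is computable with at most $q(m)$ queries to the halting problem,
where $q$ is computable and $\sum_{m<n_{j+1}}2^{q(m)}\le2^{-3j}V_j$ for all large
$j$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case, print $X_s\restr n_{j+1}$ at stage $s$ if it differs from the
last string printed and has by then been found to have complexity at most
$\log V_j-4j$. The approximation is monotone, so no string is printed twice. Thus
at most $2^{1-4j}V_j$ strings are printed, and the last is correct.

In the second case, at stage $s$ run the computation of $X(m)$ for $s$ steps, using
as oracle the part of the halting set enumerated so far. If it halts after at most
$q(m)$ queries, adopt its output as the current value of bit $m$. When one adopted
run differs from an earlier one, the first differing answer has changed from $0$ to
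$1$. The answer strings, padded with zeros to length $q(m)$, therefore increase
lexicographically, and bit $m$ changes at most $2^{q(m)}-1$ times. Print the first
$n_{j+1}$ bits once all have values, and again after each change.
\end{proof}

The first case shows that the following theorem complements
Theorem~\ref{T:lowergen}, up to an $O(j)$ term in the complexity.

\begin{thm}\label{T:uppergen}
For every schedule there are uniformly R.E.\ pursuers $P_1,P_2,\ldots$ such that,
against each guessable $X$, all but at most one of them satisfy
$\loss(n_j)\le j+O(1)$.
\end{thm}

The pursuers have two tasks. One is to stay ahead of the evader at a cost of one
loss per block. The other is to get ahead in the first place, at a time when they
know neither the evader's bits nor their own. The second task can fail, and we
must ensure that it cannot keep failing for two pursuers.

\begin{proof}
We first encode all guessable languages in one real number. For $1\le e\le j$, the
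\emph{level-$j$ guesses of candidate $e$} are the first $\lfloor2^{-3j}V_j\rfloor$
strings of length $n_{j+1}$ printed by algorithm $e$ on input $j$, or all of them
if there are fewer. Enumerate all guesses in stages, finitely many at each stage.
Give each level-$j$ guess the weight
\[
w_j=4^j/V_j,
\]
so that $w_j/w_{j+1}=n_{j+1}/4\ge1$. Let $\omega_s$ be the total weight enumerated
by stage $s$, and let $\omega=\lim_s\omega_s$. Then
$0<\omega\le\sum_jj2^{-j}=2$. Define
\[
\sigma(\theta)=\min\{s:\omega_s>\theta\}.
\]
This is a partial computable function of the rational $\theta$, defined exactly
when $\omega>\theta$. A later level-$j$ guess would add $w_j$ to the total, so
\begin{equation}\label{Eq:complete}
\text{if }\lambda<\omega\le\lambda+w_j,\text{ then all level-$j$ guesses have
appeared by stage }\sigma(\lambda).
\end{equation}
To \emph{test} $\theta$ means to compute $\sigma(\theta)$ and then accept. The
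resulting output is $1$ if and only if $\omega>\theta$.

\medskip\noindent\emph{The pursuers.}
Let $a_i(n)=1$ if $2^i$ divides $n$, and $a_i(n)=0$ otherwise. Let
\[
\ell(t)=(\lceil\log t\rceil+2)^2.
\]
Pursuer $P_i$ outputs $0$ until a round $t_i\ge n_1$, computed from $i$, such that
$\ell(t)^{3i+1}\le t$ for all $t\ge t_i$. From then on it plays in consecutive
\emph{cycles}. A cycle is a calibration phase (Algorithm~\ref{A:calibrate})
followed by a prediction phase (Algorithm~\ref{A:predict}). Throughout a cycle, the
pursuer holds an interval $(\lambda,\rho]$ that is meant to contain $\omega$.

For a cycle starting at round $t$, put $\ell=\ell(t)$ and let $J$ be the largest
index with $n_J\le4t$. The calibration takes $\ell^{3i+1}$ rounds, so it lies within
$[t,2t)$. Also $J\le\log t+1$, whence
\begin{equation}\label{Eq:ell}
V_J\le(4t)^J\le2^\ell.
\end{equation}
In particular, there are at most $J2^{-3J}V_J\le2^\ell$ level-$J$ guesses. Each has
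length $n_{J+1}>4t$, and so covers the whole calibration.

\begin{algorithm}
\caption{Calibration phase of $P_i$}\label{A:calibrate}
\begin{algorithmic}[1]
\State $(\lambda,\rho]\gets(0,2]$.
\For{each of $\ell$ consecutive segments $S$ of $\ell^{3i}$ rounds}
\State $\theta\gets(\lambda+\rho)/2$.
\State Let $Z_s$ denote the set of restrictions to $S$ of the level-$J$ guesses
made by stage $s$.
\For{each round $n\in S$}
\State\label{Step:send}\textbf{Play:} compute $\sigma(\theta)$. Among the strings
in $Z_{\sigma(\theta)}$ that begin with the $\delta$ bits of $S$ so far, let $c$ be
the more common next bit ($0$ in a tie). Output $a_i(n)\oplus c$.
\EndFor
\State $v\gets$ the string of $\delta$ bits of $S$.
\State\label{Step:read}Find the least $s$ such that $v\in Z_s$ or $\omega_s>\theta$.
\State If $v\in Z_s$ then $\rho\gets\theta$, else $\lambda\gets\theta$.
\EndFor
\end{algorithmic}
\end{algorithm}

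\begin{algorithm}
\caption{Prediction phase of a cycle that started at round $t$}\label{A:predict}
\begin{algorithmic}[1]
\State $E\gets\{1,\ldots,j(t)\}$.
\Repeat
\State Let $n$ be the next round, and $j\gets j(n)$.
\State Compute $\sigma(\lambda)$. For $e\in E$, let $y_e$ be bit $n$ of candidate
$e$'s last level-$j$ guess at that stage ($0$ if there is none).
\If{the $y_e$ are not all equal}\Comment Elimination round.
\State \textbf{Play:} output $1$.
\State Remove from $E$ every $e$ with $y_e\ne1\oplus\delta_n$.
\ElsIf{$\rho-\lambda\le w_{j+1}$}\Comment Idle round; $y$ is the common value.
\State \textbf{Play:} test $\lambda$ if $y=1$, and test $\rho$ if $y=0$.
\Else\Comment Search round; $y$ is the common value.
\State $\theta\gets\lambda+w_{j+1}$ if $y=1$, and $\theta\gets\rho-w_{j+1}$ if $y=0$.
\State \textbf{Play:} test $\theta$.
\State If $y\oplus\delta_n=1$ then $\lambda\gets\theta$, else $\rho\gets\theta$.
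\EndIf
\Until{the number of rounds lost in this phase exceeds $j(n)$}
\end{algorithmic}
\end{algorithm}

These algorithms define an R.E.\ set of histories as follows. The boundaries of
cycles and phases depend only on round numbers and counts of losses, so they are
computable from $\Delta_n$. On input $\Delta_n$, the machine locates the current
cycle and retraces it, skipping the \textbf{Play} instructions of earlier rounds.
It then executes the \textbf{Play} instruction of round $n$. If any computation
along the way diverges, the output is $0$.

Now fix a guessable $X$. Every algorithm has arbitrarily large indices, so there is
a candidate $e^*$ whose last level-$j$ guess is $X\restr n_{j+1}$ for all
$j\ge e^*$. Call a cycle \emph{late} if it starts at a round $t\ge n_{e^*}$.

\medskip\noindent\emph{Claim 1. In a late cycle, every search in
Step~\ref{Step:read} of Algorithm~\ref{A:calibrate} terminates, and the calibration
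ends with $\lambda<\omega$. It also ends with $\omega\le\rho$, unless there is a
segment in which $X$ differs from $a_i$ in at most $\ell$ positions.}

Consider the segments in order. If $\omega\le\theta$, then $\sigma(\theta)$ diverges
and all outputs in the segment are $0$. So $v$ is the restriction of $X$ to $S$,
which eventually enters $Z_s$ because $J\ge e^*$. The search terminates and
correctly sets $\rho\gets\theta$. In particular, $\lambda$ is only ever raised to
values below $\omega$.

If $\omega>\theta$, the search terminates by stage $\sigma(\theta)$, and it
correctly sets $\lambda\gets\theta$ unless $v\in Z_{\sigma(\theta)}$. In each round
of the segment, $\delta_n=X(n)\oplus a_i(n)\oplus c$. Whenever $X(n)\ne a_i(n)$ we
therefore have $\delta_n\ne c$, and at least half of the strings of
$Z_{\sigma(\theta)}$ that were consistent with the history cease to be so. There are
at most $2^\ell$ strings to begin with, so after $\ell+1$ such rounds none remain.
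This proves Claim~1.

Call a late cycle \emph{accurate} if its calibration ends with $\omega\le\rho$, and
\emph{inaccurate} otherwise.

\medskip\noindent\emph{Claim 2. In an inaccurate cycle, every output of the
prediction phase is $1$.}

The interval only shrinks, so $\lambda\le\rho<\omega$ throughout. Every computation
of $\sigma(\lambda)$ thus terminates, and $E$ never becomes empty. Every tested
value lies in $[\lambda,\rho]$, so every test accepts.

\medskip\noindent\emph{Claim 3. An accurate cycle never ends.}

We show by induction that at the start of each round of the prediction phase, in
block $j$,
\begin{equation}\label{Eq:invariant}
e^*\in E,\qquad\lambda<\omega\le\rho,\qquad\rho-\lambda\le w_j.
\end{equation}
The phase starts at a round $t'\le2t$, so $j(t')\le J$. By \eqref{Eq:ell}, the
interval then has length $2^{1-\ell}\le w_J\le w_{j(t')}$. Hence
\eqref{Eq:invariant} holds initially.

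Suppose that \eqref{Eq:invariant} holds in round $n$. By \eqref{Eq:complete},
$y_{e^*}=X(n)$. There are three cases.
\begin{itemize}
\item In an elimination round, $1\oplus\delta_n=X(n)$, so $e^*$ stays in $E$ and some
other candidate leaves. The whole phase has at most $j(t)-1$ such rounds.
\item In an idle round, the output is $y=X(n)$, and the round is won.
\item In a search round, $y\oplus\delta_n$ is the pursuer's own output, so the update
keeps $\omega$ in the interval. A win shortens the interval by $w_{j+1}$. A loss
leaves an interval of length exactly $w_{j+1}$, after which the block has no more
search rounds.
\end{itemize}

It remains to check that the length is at most $w_{j+1}$ by the end of block $j$.
Since $w_j/w_{j+1}=n_{j+1}/4$, fewer than $n_{j+1}/4$ search rounds suffice for
this. There are fewer than $j\le n_{j+1}/4$ elimination rounds. So it is enough for
the phase to include $n_{j+1}/2$ rounds of the block. This is true of every full
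block. For the first block, $j=j(t')$, there are two possibilities. If $j<J$, the
length is already at most $w_J\le w_{j+1}$. If $j=J$, then $n_{j+1}>4t\ge2t'$, and
more than $n_{j+1}/2$ rounds remain. This establishes \eqref{Eq:invariant}.

Up to and including round $n$, the phase loses at most $j(t)-1$ elimination rounds,
and at most one search round in each of the blocks $j(t),\ldots,j(n)$. The total is
at most $j(n)$, so the phase never ends. This proves Claim~3.

\medskip
If a pursuer has only finitely many cycles, then the stopping condition of its last
prediction phase is never met, and $\loss(n_j)\le j+O(1)$. The theorem therefore
follows from one more claim.

\medskip\noindent\emph{Claim 4. If $i<k$, then $P_i$ and $P_k$ do not both have
infinitely many cycles.}

Suppose that they do. By Claim~3, all their late cycles are inaccurate. Take a late
cycle of $P_k$ starting at a large round $t$, and let $\ell=\ell(t)$. By Claim~1, it
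has a segment of length $\ell^{3k}$ on which $X$ differs from $a_k$ in at most
$\ell$ positions. Hence $X$ equals $a_k$ throughout some interval
$I\subseteq[t,2t)$ with
\[
|I|\ge\frac{\ell^{3k}-\ell}{\ell+1}\ge\frac{\ell^{3k-1}}{2}\ge\frac{\ell^{3i+2}}{2}.
\]

Consider what $P_i$ does during $I$. For large $t$, all of its cycles that meet $I$
are late. They start before round $2t$, and $\ell(2t)\le2\ell$, so each of their
calibrations takes at most $(2\ell)^{3i+1}$ rounds. In their prediction phases the
output is always $1$, by Claim~2, whereas $a_k$ is $0$ at every odd position. Any
$2\ell$ consecutive prediction rounds in $I$ would thus include $\ell$ losses, and
$\ell>j(n)$ for $n<2t$. So no prediction phase of $P_i$ spends more than $2\ell$
rounds in $I$.

For large $t$,
\[
2(2\ell)^{3i+1}+2\ell<\ell^{3i+2}/2\le|I|.
\]
It follows that, within $I$, pursuer $P_i$ finishes its current cycle and carries
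out the entire calibration of a new one. Let $\ell'\ge\ell$ be the parameter of this
new cycle. On $I$ we have $X=a_k$, which differs from $a_i$ at every odd multiple
of $2^i$. Each segment of the calibration therefore contains at least
$\lfloor(\ell')^{3i}/2^{i+1}\rfloor>\ell'$ positions where $X\ne a_i$. By Claim~1 the
new cycle is accurate, a contradiction.
\end{proof}

The need for two pursuers comes only from the calibration, and disappears if that
phase is given some help.

\begin{cor}\label{C:single}
For every schedule there is a probabilistic pursuer, using only fresh coins in each
round, that satisfies $\loss(n_j)\le j+O(1)$ with probability $1$ against each
guessable $X$. There is also a single R.E.\ informed pursuer that satisfies this
bound against each guessable $X$.
\end{cor}

\begin{proof}
Modify Step~\ref{Step:send} of $P_1$ so that, after computing $\sigma(\theta)$, it
outputs a fresh random bit. The coins need not be remembered, because earlier
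\textbf{Play} instructions are skipped. Claims~2 and~3 and the first sentence of
Claim~1 are unaffected. In a segment with $\omega>\theta$, the string $v$ is now
uniformly distributed given the past, so $v\in Z_{\sigma(\theta)}$ with probability
at most $2^{\ell-\ell^3}$. Each late cycle is thus inaccurate with conditional
probability at most $\ell\,2^{\ell-\ell^3}\le1/2$. Almost surely there are only
finitely many cycles.

An informed pursuer can simply test $\theta$ in Step~\ref{Step:send} and recover the
result as $X(n)\oplus\delta_n$. Every late cycle is then accurate.
\end{proof}

\section{Loss rates}\label{S:rates}

For rational $d>0$, let
\[
\Lambda_d(n)=\log_{1+1/d}\log n.
\]
Thus $\Lambda_1(n)=\log\log n$. For rational $a\ge0$, let $\mathcal Q_a$ be the class
of $X$ such that $X(n)$ is computable with at most $a\log n+O(1)$ adaptive queries
to the halting problem. The class $\mathcal Q_0$ contains $\Sigma^0_1\cup\Pi^0_1$,
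as well as the classes $\Sigma_1^{(c)}$ of \cite{BD} for all $c$.

\begin{thm}\label{T:rates}
Let $d>0$ be rational.
\begin{enumerate}
\item Let $X$ be approximable from above, with $C(X\restr2^t)\ge dt-O(\log t)$. Then
every R.E.\ informed pursuer satisfies $\loss(n)\ge\Lambda_d(n)-O(1)$ against $X$.
With probability $1$, so does every probabilistic informed pursuer.
\item There are uniformly R.E.\ pursuers $P_1,P_2,\ldots$ with the following
property. Suppose that $X$ is approximable from above with
$C(X\restr2^t)\le dt+O(\log t)$, or that $d\ge1$ and $X\in\mathcal Q_{d-1}$. Then all
but at most one of the $P_i$ satisfy $\loss(n)\le\Lambda_d(n)+O(1)$ against $X$.
A single probabilistic pursuer attains this bound with probability $1$ against each
such $X$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\beta=1+1/d$ and $c=\lceil3d\rceil+3$. Define two sequences, one for each sign,
by
\[
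\log n_j=\lfloor c\beta^j\rfloor\pm j\qquad(j\ge1).
\]
Since $c\ge3$ and $c(\beta-1)\ge3$, both are schedules. Summing the geometric series,
and using $1/(\beta-1)=d$, gives
\begin{equation}\label{Eq:volume}
\log V_j=d\log n_{j+1}\pm j^2/2+O(j).
\end{equation}
For both schedules, $\log\log n_{j+1}=O(j)$ and $\Lambda_d(n)=j(n)+O(1)$. As $\loss$
is non-decreasing, a bound of $j+O(1)$ on $\loss(n_j)$, from either side, gives the
corresponding bound of $\Lambda_d(n)+O(1)$ on $\loss(n)$.

For the first part, take the minus sign. By \eqref{Eq:volume},
\[
C(X\restr n_{j+1})\ge d\log n_{j+1}-O(j)=\log V_j+j^2/2-O(j),
\]
and Theorem~\ref{T:lowergen} applies.

For the second part, take the plus sign. Under the first hypothesis,
\[
C(X\restr n_{j+1})\le\log V_j-j^2/2+O(j).
\]
Under the second, there is a computable bound $q(m)=(d-1)\log(m+2)+O(1)$ on the
number of queries, and
\[
\sum_{m<n_{j+1}}2^{q(m)}=O(n_{j+1}^d)\le2^{-j^2/2+O(j)}V_j.
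\]
In both cases $X$ is guessable, by Lemma~\ref{L:guessable}. Now apply
Theorem~\ref{T:uppergen} and Corollary~\ref{C:single}.
\end{proof}

We can now derive the theorems stated in the introduction.

\begin{proof}[Proof of Theorems~\ref{T:lower} and~\ref{T:upper}]
Theorem~\ref{T:upper} is the second part of Theorem~\ref{T:rates} with $d=1$.

For Theorem~\ref{T:lower}, $\bar H$ is co-R.E., so it suffices to recall the standard
argument that $C(\bar H\restr2^t)\ge t-O(1)$. Because the numbering is a Kolmogorov
numbering, there is a computable $f$, with $f(p)=O(p+1)$, such that machine $f(p)$
halts exactly when the optimal decompressor halts on the $p$'th binary string. For a
suitable constant $c$, the string $\bar H\restr2^t$ therefore determines which
descriptions of length at most $t-c$ halt. From it we can compute the first string
of complexity greater than $t-c$, which gives the bound.
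\end{proof}

Every rate $\Lambda_d$ occurs, and the bound for $\mathcal Q_a$ cannot be lowered.

\begin{cor}\label{C:examples}
For every rational $d>0$ there is a language $Y_d$ to which both parts of
Theorem~\ref{T:rates} apply. It is co-R.E.\ if $d\le1$, and belongs to
$\mathcal Q_{d-1}$ if $d\ge1$. Consequently, for rational $a\ge0$, the optimal
worst-case loss over $\mathcal Q_a$, in the sense of that theorem, is
\[
\log_{(a+2)/(a+1)}\log n+O(1).
\]
\end{cor}

\begin{proof}
Let $r=\lceil d\rceil$, and let $c$ be an integer with $2^c\ge(2r)^r$. For each $t$
with $2^t\ge2r$, let $m=\lfloor2^t/r\rfloor$, and let $N_t$ be the number of
descriptions of length less than $\lfloor dt\rfloor-c$ on which the optimal
decompressor halts. Then $N_t<2^{rt}/(2r)^r\le m^r$.

Write $N_t$ in base $m$, using $r$ digits with the most significant first. Encode
each digit $z$ as $0^z1^{m-z}$, and place the result at the start of the interval
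$[2^t,2^{t+1})$. Set all remaining bits to $0$. This defines $Y_d$.

Incrementing a counter decreases its code lexicographically, so $Y_d$ is
approximable from above. If $d\le1$ there is only one digit, no bit ever changes
from $0$ to $1$, and $Y_d$ is co-R.E.

From $Y_d\restr2^{t+1}$ we can recover $t$ and $N_t$, and hence compute a string of
complexity at least $\lfloor dt\rfloor-c$. Conversely, $t$ and the sum of the
counters up to $N_t$, which is $O(2^{dt})$, determine $Y_d\restr2^{t+1}$ by
enumeration. Therefore $C(Y_d\restr2^t)=dt+O(\log t)$.

Finally, let $d\ge1$. As the counter runs from $0$ to $N_t$, any one bit of its code
changes at most twice in $m$ consecutive increments. It thus changes
$O(2^{(d-1)t})$ times in all. Whether it changes at least $z$ times is a halting
question. Binary search finds the number of changes, and with it the final value,
in $(d-1)t+O(1)$ queries.
\end{proof}

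Theorem~\ref{T:upper} also determines how many pure strategies a learner of
$\Pi^0_1$ needs. The mixture in \cite{BD} uses $4^k$ of them to bring the evader's
expected payoff down to at most $(3/4)^k$.

\begin{cor}
Over mixtures of at most $k$ R.E.\ pursuers, the least possible value of
$\sup_{X\in\Pi^0_1}E(S_{\ne})$ is exactly $1/k$.
\end{cor}

\begin{proof}
The uniform mixture of the pursuers $P_1,\ldots,P_k$ of Theorem~\ref{T:upper} gives
$S_{\ne}=0$ with probability at least $1-1/k$. Conversely, any mixture of at most
$k$ pursuers gives probability at least $1/k$ to some $P$. Following
\cite[Section~5]{BD}, let $X(n)=1$ exactly when $1^n\notin P$. Then $X$ is co-R.E.,
and $P$ loses every round against it.
\end{proof}

The results extend up the arithmetical hierarchy.

\begin{cor}
For each $i>0$, there is a $\Pi^0_i$ language against which every $\Sigma^0_i$
pursuer loses at least $\log\log n-O(1)$ of the first $n$ rounds. There is also a
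sequence of $\Sigma^0_i$ pursuers of which, against each $\Pi^0_i$ language, all but
at most one lose at most $\log\log n+O(1)$.
\end{cor}

\begin{proof}
Give every machine above, including the decompressor, the oracle
$\emptyset^{(i-1)}$. The proofs are unchanged, and the relativised $Y_1$ serves as
the hard language.
\end{proof}

\section{Conclusions and further research}

We have shown how far the learnability of $\Pi^0_1$ in the IMP game can be
sharpened, in three respects.
\begin{description}
\item[Number of losses.] The optimal worst-case loss is $\log\log n+O(1)$, and
$\bar H$ is a hardest instance. Neither randomness nor sight of the evader's past
bits lowers it.
\item[Number of strategies.] Two deterministic pursuers suffice for one of them to
attain this bound, and $k$ of them give the optimal failure probability $1/k$.
\item[Strength of the evader.] A bounded number of halting queries costs the pursuer
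no more than $\Pi^0_1$ does. For rational $a$, allowing $a\log n+O(1)$ queries
changes the base of the outer logarithm to $(a+2)/(a+1)$.
\end{description}

Two questions remain. First, our criterion requires $n_{j+1}\ge2n_j$, so it covers
only loss rates up to $\log n$. We do not know whether denser losses obey a criterion
of comparable precision. Second, the constant in our upper bound includes all the
losses incurred before the final cycle, and we have not estimated it. It would be
interesting to know how it must depend on the length of a program for the evader.

\end{document}
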